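\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pe}{\mathcal{P}}
\newcommand{\out}{\hat{\jmath}}
\allowdisplaybreaks

\begin{document}
\title{The Price of Not Knowing $K$ in Beam Acquisition\\ Under an Abrupt Change}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider fixed-budget best arm identification in which a suboptimal beam becomes the best one at a random time before the deadline $T$. The \texttt{K-SHES} algorithm of Ghatak is told that this beam was among the best $K$. We ask how much that information is worth. Let $H_K$ be the sum of the inverse detection rates of the beams of ranks $2$ to $K$. For a uniform change time, many competing beams and weakly informative measurements, we prove that the least achievable error with known $K$ is $(1+o(1))H_K/T$.

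We then give an algorithm, the rank countdown scan (\texttt{RCS}), that knows neither $K$ nor the beam powers and has error at most $(4+o(1))H_K/T$ for all large $K$ simultaneously. No algorithm improves on the constant $4$. For a $\mathrm{Beta}(1,\beta)$ change time, the exact price of not knowing $K$ is $(\beta+1)^{\beta+1}/\Gamma(\beta+1)$. The price stays bounded at any fixed signal strength, by $8$ in the uniform case, but it is unbounded for probing rules that ignore the deadline.
\end{abstract}

\section{Introduction}
\subsection{Context and Background}
A millimeter wave base station has $T$ slots in which to measure $N$ beams and select one. If a blockage clears during these slots, an inferior beam may become the best. Ghatak~\cite{ghatak} formulated this as best arm identification with one abrupt change, using the heteroscedastic Gaussian rewards of~\cite{wei}. For changes confined to the best $K$ beams, he proposed \texttt{K-SHES}, which runs sequential halving (\texttt{SH})~\cite{karnin} until $2K$ beams remain and then samples these equally. His simulations show that stopping the halving either too early or too late increases the error, so $K$ is a tuning parameter that matters.

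\subsection{Related Work}
{\bf On non-stationary best arm identification:} Most of this literature seeks the arm that is best on average over time or over contexts~\cite{abbasi,hou,maynard}. Baby {\it et al.}~\cite{baby} seek the best arm at a target time and obtain bounds that match up to polylogarithmic factors. Their learner reads the samples of each arm starting from the target time, so fresh samples of every arm are available. In our problem all beams compete for the few slots that follow the change.

{\bf On change detection with sampling control:} The rule of staying with a stream until its log-likelihood ratio returns to zero appears in the work of Dragalin~\cite{dragalin} and Lai {\it et al.}~\cite{lai}. Xu {\it et al.}~\cite{xu} and Chaudhuri {\it et al.}~\cite{chaudhuri} analyzed its round-robin version for change detection, and Gopalan {\it et al.}~\cite{gopalan} treated general sensing actions; see~\cite{halme} for a survey. The optimality results of~\cite{xu,chaudhuri,gopalan} concern a vanishing false alarm rate with a fixed number of streams. The time spent finding the changed stream is then of lower order. Here it is the leading term, and we determine its constant. We borrow the staying rule, and we measure its efficiency by the $L$-number of Lorden~\cite{lorden}.

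{\bf On search theory:} Logarithmic allocations of effort under an exponential detection law go back to Koopman~\cite{koopman}, and Blachman and Proschan~\cite{blachman} studied targets with unknown arrival times. In these models the detection law is an assumption. We have to derive it from noisy measurements, both as an achievable guarantee and as a limit on every adaptive algorithm.

\subsection{Motivation}
An operator rarely knows $K$, and to our knowledge the cost of this ignorance has not been studied. Even the optimal error for known $K$ was undetermined. Indeed, \texttt{SH} and \texttt{K-SHES} decide from averages over a fixed fraction of the budget. By the law of large numbers they miss any change that falls in a sufficiently small final fraction. On a fixed instance with a uniform change time, their error therefore stays bounded away from zero as $T\to\infty$.

\subsection{Contributions and Organization}
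\begin{itemize}
\item We show that any allocation of the final slots among the beams can be turned into an exponential detection law (Theorem~\ref{th:scan}), and we prove a converse (Lemma~\ref{lem:converse}).
\item We propose \texttt{RCS} and bound its error for every finite budget satisfying an explicit condition, every rank and every change time (Theorem~\ref{th:rcs}).
\item We determine the optimal error with and without knowledge of $K$. The constants are exact for weak measurements and are within a bounded factor otherwise (Theorem~\ref{th:main} and Corollary~\ref{cor:price}).
\item We prove that a bounded price requires the probing rule to use the deadline (Theorem~\ref{th:anytime}).
\end{itemize}
Section~\ref{sec:model} states the problem. Sections~\ref{sec:scan} and~\ref{sec:rcs} develop the algorithm, and Section~\ref{sec:price} proves its optimality. Section~\ref{sec:disc} discusses the results and Section~\ref{sec:conc} concludes. The lemmas are proved in the appendices.

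\section{System Model and Problem Statement}\label{sec:model}
In each slot $t=1,\dots,T$, a possibly randomized algorithm probes at most one beam. A beam of mean power $\mu$ returns an independent reward with law $P_\mu=\mathcal N(\mu,2\sigma^2\mu)$. After slot $T$ the algorithm selects a beam $\out$. For the analysis we label the beams by their initial rank,
\[
\mu_1>\mu_2>\dots>\mu_N>0,\qquad \Delta_{\min}=\min_i(\mu_i-\mu_{i+1}).
\]
At a real time $t_{\rm c}\in[0,T]$, one beam $j\ge2$ changes. In all slots $t>t_{\rm c}$ its mean is $\mu^+\in[\mu_1+\eta,\mu_{\max}]$, where $\eta>0$ is a margin. We call $s=T-t_{\rm c}$ the \emph{age} of the change and put $e_j(s)=\sup_{\mu^+}\PP(\out\ne j)$.

The change time has the law $t_{\rm c}/T\sim\mathrm{Beta}(1,\beta)$ with $\beta>0$, which is uniform for $\beta=1$. The beam selection error is thus
\[
\Pe(j)=T^{-\beta}\int_0^T e_j(s)\,d(s^\beta).
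\]
Throughout, $p=\beta+1$. The parameters $N,T,\sigma,\eta,\mu_{\max},\beta$ are known to all algorithms.

\subsection{Known $K$ Problem}
The benchmark is the error of the best algorithm that knows $K$ and all the initial means:
\[
{\rm P}_1:\qquad \Pe^*(K)=\inf_{\rm algorithms}\ \max_{2\le j\le K}\Pe(j).
\]

\subsection{Unknown $K$ Problem}
One algorithm must now compete with the benchmark for every $K$ in a range $K_0\le K\le N$. The \emph{price of not knowing $K$} is
\[
{\rm P}_2:\qquad \Pi=\inf_{\rm algorithms}\ \max_{K_0\le K\le N}\frac{\max_{2\le j\le K}\Pe(j)}{\Pe^*(K)}.
\]
Our lower bounds allow the algorithm to know the initial means. Our upper bounds do not use this knowledge.

\section{Scanning Before a Deadline}\label{sec:scan}
\subsection{Characterization of the Test Statistic}
Fix $0<\mu<\nu$ and write $P=P_\mu$, $Q=P_\nu$. The log-likelihood ratio of a reward $y$ is
\begin{equation}\label{eq:llr}
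Z=\ln\frac{dQ}{dP}(y)=a(y^2-\gamma),\qquad
a=\frac{1}{4\sigma^2}\Big(\frac1\mu-\frac1\nu\Big),\qquad
\gamma=\mu\nu+2\sigma^2\mu\nu\,\frac{\ln(\nu/\mu)}{\nu-\mu}.
\end{equation}
Both $a$ and $\gamma$ increase with $\nu$. Since $a>0$, the variable $y^2$ is stochastically increasing in the mean. The divergence is
\begin{equation}\label{eq:D}
D(\mu,\nu)=-\E_PZ=\frac{(\nu-\mu)^2}{4\sigma^2\nu}+\frac12\Big(\frac\mu\nu-1+\ln\frac\nu\mu\Big).
\end{equation}
Let $S_n$ be the sum of $Z$ over $n$ successive rewards. A \emph{visit} probes one beam for $\tau=\inf\{n\ge1:S_n\le0\}$ slots. Put
\[
Y=-S_\tau,\qquad m=\E_P\tau,\qquad q=Q(\tau<\infty)=\E_Pe^{-Y},\qquad \theta(\mu,\nu)=\frac{1-q}{m}\le1.
\]
A visit to an unchanged beam costs $m$ slots on average, and a visit to a changed beam never ends with probability $1-q$. Hence $\theta$ is a detection rate per slot.

\begin{lemma}\label{lem:visit}
\begin{enumerate}
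\item[(a)] $\theta(\mu,\nu)$ is positive, continuous, nonincreasing in $\mu$ and nondecreasing in $\nu$.
\item[(b)] There is a convex $\Phi\ge0$ on $[0,\infty)$ with $\Phi(1)=0$ and $\Phi(x)\ge x-1-\ln x$ for $x\ge1$, such that $\E_P\Phi(xe^Z)\le\Phi(x)+\theta$ for all $x\ge0$.
\item[(c)] If $0<\delta<1$ and $0<\zeta\le\delta\theta/4$, then $\E_Pe^{\zeta\tau}-1\le m\zeta/(1-\delta)$.
\item[(d)] $\theta\le D\le(1+3D+3\sqrt D)\,\theta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:visit}.\end{IEEEproof}

For the instance at hand, let $\theta_i=\theta(\mu_i,\mu_1+\eta)$ and $D_i=D(\mu_i,\mu_1+\eta)$, and define
\[
H_K=\sum_{i=2}^K\frac1{\theta_i},\qquad h=H_2=\max_{i\ge2}\frac1{\theta_i},\qquad \kappa=\max_{i\ge2}\frac{D_i}{\theta_i}\ge1.
\]
We call the measurements \emph{weak} if $\max_iD_i\to0$. By Lemma~\ref{lem:visit}(d), we then have $\kappa\to1$ and $H_K\sim\sum_{i=2}^K1/D_i$.

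\subsection{The Scan}
A scan occupies the last $T_{\rm s}$ slots and has parameters $\alpha,\delta\in(0,1)$. It is given an incumbent beam $\ell$, a level $\bar\nu$, and nominal means $0<\bar\mu_i<\bar\nu$ for the beams $i\ne\ell$. Visits to beam $i$ use~\eqref{eq:llr} for the pair $(\bar\mu_i,\bar\nu)$, and bars denote quantities computed from these pairs. Set
\[
\bar h=\max_i\frac1{\bar\theta_i},\qquad g=\frac{4\bar h}{\delta}\ln\frac1\alpha.
\]
A \emph{plan} is a family of measurable functions $w_i(u)\ge0$ of the remaining time $u$ that vanish outside $(g,T_{\rm s})$ and satisfy $\sum_iw_i(u)\le1-\delta$.

For each $i$, draw an independent Poisson process of \emph{requests} with intensity $w_i(T-r)/\bar m_i$ at time $r$. Serve the requests in order of release, each by one visit. Precisely, if request $v$ is released at $r_v$ and its visit has length $\tau_v$, then it starts at time $B_v=\max\{r_v,B_{v-1}+\tau_{v-1}\}$, with $B_1=r_1$, and uses the slots $\lceil B_v\rceil,\dots,\lceil B_v\rceil+\tau_v-1$.

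If a visit has begun but has not ended by slot $T$, the scan selects the beam of that visit. Otherwise it selects $\ell$.

\subsection{Probabilities of False Alarm and Missed Detection}
\begin{theorem}\label{th:scan}
If the mean of every beam $i\ne\ell$ stays at most $\bar\mu_i$, then $\PP(\out\ne\ell)\le\alpha$. If the same holds except that one beam $j\ne\ell$ has mean $\mu^+\ge\bar\nu$ in the slots $t>T-s$, then
\begin{equation}\label{eq:scan}
\PP(\out\ne j)\le\alpha+\exp\Big(-\bar\theta_j\int_0^sw_j(u)\,du\Big).
\end{equation}
\end{theorem}
\begin{IEEEproof}
Let $\PP^\circ$ be the true law in the first case. In the second case, let it be the law obtained by replacing $\mu^+$ with $\bar\mu_j$. Under $\PP^\circ$ no scanned beam exceeds its nominal mean.

\emph{Coupling.} Give each request an independent sequence of uniform variables. Generate its successive squared rewards by applying the quantile function of the law in force in each slot. Applying the nominal quantile function to the same variables gives independent marks $(\bar\tau_v,\bar Y_v)$ with the nominal law of $(\tau,Y)$. Stochastic monotonicity gives $\tau_v\le\bar\tau_v$. In the second case, let $\mathcal V$ be the set of requests for beam $j$ released after $t_{\rm c}$. For these requests the actual and nominal rewards coincide.

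\emph{Lateness.} We use an exponential supermartingale, as in Kingman's bound for queues~\cite{kingman}. Let $A(u)$ be the sum of $\bar\tau_v$ over the requests released at or after $T-u$, and let $\mathcal L=\{A(u)>u\text{ for some }u\ge g\}$. Unrolling the recursion for $B_v$ gives
\[
B_v+\tau_v\le\max_{v'\le v}\{r_{v'}+A(T-r_{v'})\}.
\]
Outside $\mathcal L$, therefore, every request is completed by slot $T$. With $\zeta=\delta/(4\bar h)$, Lemma~\ref{lem:visit}(c) gives, for $g\le u\le u'$,
\[
\ln\E^\circ e^{\zeta(A(u')-A(u))}=\int_u^{u'}\sum_i\frac{w_i(x)}{\bar m_i}\big(\E e^{\zeta\bar\tau_i}-1\big)\,dx\le\zeta(u'-u).
\]
Since $A$ has independent increments, $e^{\zeta(A(u)-u+g)}$ is a supermartingale in $u\ge g$ that starts at $1$. The maximal inequality yields $\PP^\circ(\mathcal L)\le e^{-\zeta g}=\alpha$. This proves the first claim.

\emph{Change of measure.} The likelihood ratio $\Lambda$ of the true law to $\PP^\circ$ is the product of $e^{a^+(y^2-\gamma^+)}$ over the post-change rewards of beam $j$. Here $a^+\ge\bar a_j$ and $\gamma^+\ge\bar\gamma_j$ are the constants~\eqref{eq:llr} for $(\bar\mu_j,\mu^+)$.

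On $\{\out\ne j\}$, every visit to $j$ that began has ended. Its post-change rewards form a final segment of the visit. Because $S_\tau\le0\le S_k$ for $k<\tau$, this segment has $\sum(y^2-\bar\gamma_j)\le0$. Its contribution to $\Lambda$ is thus at most $\exp(\bar a_j\sum(y^2-\bar\gamma_j))\le1$. For a completed $v\in\mathcal V$, this bound equals $e^{-\bar Y_v}$. Consequently,
\[
\PP(\out\ne j)=\E^\circ[\Lambda;\ \out\ne j]\le\PP^\circ(\mathcal L)+\E^\circ\prod_{v\in\mathcal V}e^{-\bar Y_v}\le\alpha+\E\,\bar q_j^{\,|\mathcal V|}.
\]
Finally, $|\mathcal V|$ is Poisson with mean $\bar m_j^{-1}\int_0^sw_j$, which gives~\eqref{eq:scan}.
\end{IEEEproof}

\section{Policy for Unknown $K$}\label{sec:rcs}
Algorithm~\ref{alg:rcs} first estimates the means and then scans. When $u$ slots remain, beam $i$ receives a share of about $p/(\theta_iu)$ of the slots. It is dropped when $u$ falls to about $pH_i$. The beams thus leave from worst to best, at just the pace needed to keep the total share below one. Let
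\[
L=\Big\lfloor\frac T{3N}\Big\rfloor,\qquad \varepsilon=\sqrt{\frac{4\sigma^2\mu_{\max}\ln(4N/\alpha)}{L}},\qquad T_{\rm s}=T-2NL\ge\frac T3.
\]

\begin{algorithm}[ht]
\caption{\texttt{RCS}}\label{alg:rcs}
\begin{algorithmic}[1]
\State {\bf Input:} $\alpha,\delta\in(0,1)$.
\State Probe each beam $L$ times. Rank the beams by their sample means $\hat\mu_i$, and call the leader $\ell$.
\State Probe each beam $L$ more times. If the leader of this second block is not $\ell$, return it.
\State Set $\bar\nu=\hat\mu_\ell-\varepsilon+\eta$ and $\bar\mu_i=\hat\mu_i+\varepsilon$ for $i\ne\ell$. If some $\bar\mu_i\notin(0,\bar\nu)$, return $\ell$.
\State Let $\bar H_i$ be the sum of $1/\bar\theta_k$ over the beams $k\ne\ell$ ranked at or above $i$. Set $\bar u_i=\max\{g,\ p\bar H_i/(1-\delta)\}$.
\State {\bf Return:} the result of the scan with $w_i(u)=p/(\bar\theta_iu)$ for $\bar u_i<u<T_{\rm s}$, and $w_i(u)=0$ otherwise.
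\end{algorithmic}
\end{algorithm}

The functions in line 6 form a plan: if $k$ is the lowest ranked beam with $\bar u_k<u$, then $\sum_iw_i(u)\le p\bar H_k/u<1-\delta$. To account for estimation error, define
\[
\theta_i^\varepsilon=\theta(\mu_i+2\varepsilon,\ \mu_1+\eta-2\varepsilon),\qquad
H_j^\varepsilon=\sum_{i\ge2:\ \mu_i\ge\mu_j-2\varepsilon}\frac1{\theta_i^\varepsilon},\qquad
u_j=\max\Big\{\frac{pH_j^\varepsilon}{1-\delta},\ \frac{4\ln(1/\alpha)}{\delta\,\theta_2^\varepsilon}\Big\}.
\]

\begin{theorem}\label{th:rcs}
Suppose that $L\ge1$ and $2\varepsilon<\min\{\mu_1-\mu_2,\eta\}$. If no change occurs, \texttt{RCS} selects beam $1$ with probability at least $1-2\alpha$. For all $j\ge2$ and $0<s\le T$,
\begin{align}
e_j(s)&\le2\alpha+\min\Big\{1,\Big(\frac{u_j}{\min\{s,T/3\}}\Big)^{p}\Big\},\label{eq:point}\\
\Pe(j)&\le p\Big(\frac{u_j}T\Big)^\beta+\Big(\frac{3u_j}T\Big)^p+2\alpha.\label{eq:avg}
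\end{align}
\end{theorem}
\begin{IEEEproof}
Fix $t_{\rm c}$. Each of the $2N$ sample means is Gaussian with variance at most $2\sigma^2\mu_{\max}/L$. With probability at least $1-\alpha$, all of them lie within $\varepsilon$ of their expectations. Condition on data with this property. Then $0<\bar\mu_i<\bar\nu$ for all $i\ne\ell$ in each of the scans considered below, and the leader of each block is $1$ or $j$.

Suppose first that $t_{\rm c}<NL$. The second leader is then $j$. Either line 3 returns $j$, or $\ell=j$ and all scanned beams have $\mu_i\le\bar\mu_i$. In the latter case the scan errs with probability at most $\alpha$ by Theorem~\ref{th:scan}. If no change occurs, both leaders are $1$ and the same bound applies.

Suppose next that $t_{\rm c}\ge NL$. Then $\ell=1$, and line 3 can only return $j$. If the scan is run, we have
\[
\mu_i\le\bar\mu_i\le\mu_i+2\varepsilon,\qquad \mu_1+\eta-2\varepsilon\le\bar\nu\le\mu^+.
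\]
Every beam ranked at or above $j$ has initial mean at least $\mu_j-2\varepsilon$. Lemma~\ref{lem:visit}(a) therefore gives $\bar u_j\le u_j$. Since $\bar\theta_j\int_0^sw_j=p\,[\ln(\min\{s,T_{\rm s}\}/\bar u_j)]_+$, inequality~\eqref{eq:scan} gives~\eqref{eq:point}. Then~\eqref{eq:avg} follows from $\int_0^\infty\min\{1,(u/s)^p\}\,d(s^\beta)=pu^\beta$.
\end{IEEEproof}

\section{The Price of Not Knowing $K$}\label{sec:price}
\subsection{Two Lower Bounds}
Fix any algorithm, and let $\PP_0$ be its law when no change occurs. Let $\pi_j=\PP_0(\out=j)$, and let $n_j(s)$ be the expected number of probes of beam $j$ in the slots $t>T-s$ under $\PP_0$. Then
\begin{equation}\label{eq:budget}
\sum_j\pi_j=1,\qquad\sum_jn_j(s)\le s+1.
\end{equation}
Let $\psi(x)=x\ln(e/x)$, which is increasing and concave on $[0,1]$ with $\psi(0)=0$.

\begin{lemma}\label{lem:converse}
For all $j\ge2$ and $s\in[0,T]$,
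\begin{align}
e_j(s)&\ge1-\theta_jn_j(s)-\psi(\pi_j),\label{eq:lin}\\
e_j(s)&\ge\exp\Big(-\frac{D_jn_j(s)+\psi(\pi_j)}{1-\pi_j}\Big)\quad\text{if }\pi_j<1.\label{eq:exp}
\end{align}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:converse}.\end{IEEEproof}

For weak measurements and small $\pi_j$, the bound~\eqref{eq:exp} matches~\eqref{eq:scan}. What remains is a deterministic allocation problem. In the next lemma, $x$ stands for the value of $H_j$, and $b(x,s)$ for the exponent given to that beam at age $s$.

\begin{lemma}\label{lem:hardy}
Let $0<x_0<x_1$, and let $b\ge0$ be measurable with $\int_{x_0}^{x_1}b(x,s)\,dx\le s$ for all $s\in[px_0,px_1]$. Then some $x\in(x_0,x_1)$ satisfies
\[
x^{-\beta}\int_{px_0}^{px_1}e^{-b(x,s)}\,d(s^\beta)\ \ge\ p^p-\frac{p^\beta\,(1/\beta+\beta(1+2p))}{\ln(x_1/x_0)}.
\]
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:hardy}.\end{IEEEproof}

\subsection{Main Result}
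Consider a sequence of instances with $\sigma$, $\beta$ and $\mu_{\max}$ fixed, with $\mu_N$ bounded away from zero, and with
\begin{equation}\label{eq:regime}
\frac{T\min\{\Delta_{\min},\eta\}^2}{N\ln T}\to\infty,\qquad
\frac{H_{K_0}}{h\ln^2T}\to\infty,\qquad
M:=\ln\frac{H_N}{H_{K_0}}\to\infty.
\end{equation}
These conditions say that the ranks can be learned, that many beams compete, and that $K$ is uncertain over many scales. For example, they hold with weak measurements when $\eta=N^{-1/2}$, $\mu_i=1-(i-1)\eta/N$, $T=N^5$ and $K_0=\lceil\sqrt N\rceil$.

\begin{theorem}\label{th:main}
Under~\eqref{eq:regime}, the following hold with $o(1)$ terms that are uniform in $K\in[K_0,N]$ and in the algorithm.
\begin{enumerate}
\item[(a)] The optimal error for known $K$ satisfies
\[
(1-o(1))\max\Big\{\frac{\Gamma(p)}{\kappa^\beta},\frac1p\Big\}\Big(\frac{H_K}T\Big)^\beta\le\Pe^*(K)\le(1+o(1))\,\Gamma(p)\Big(\frac{H_K}T\Big)^\beta.
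\]
\item[(b)] \texttt{RCS} with $\alpha=T^{-p}$ and $\delta=1/\ln T$ has $\max_{2\le j\le K}\Pe(j)\le(1+o(1))\,p^p\,(H_K/T)^\beta$.
\item[(c)] Every algorithm has some $j\in(K_0,N]$ with $\Pe(j)\ge(1-o(1))\,p^p\kappa^{-\beta}(H_j/T)^\beta$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By~\eqref{eq:D} and Lemma~\ref{lem:visit}(a),(d), both $D(\mu,\nu)/(\nu-\mu)^2$ and $\theta(\mu,\nu)/(\nu-\mu)^2$ extend to positive continuous functions on $\{0<\mu\le\nu\}$. Our means lie in a compact subset of this set. Hence $\kappa=O(1)$ and $H_N=O(N/\eta^2)=o(T/\ln T)$.

With $\alpha=T^{-p}$, condition~\eqref{eq:regime} gives $\varepsilon=o(\min\{\Delta_{\min},\eta\})$. Uniform continuity then gives $\theta_i^\varepsilon\sim\theta_i$ and $H_j^\varepsilon\sim H_j$, uniformly in $i$ and $j$.

\emph{Upper bounds.} The second term in the definition of $u_j$ is $O(h\ln^2T)=o(H_{K_0})$. Thus $u_j\le(1+o(1))pH_K$ for $j\le K$. Since $1\le H_K=o(T)$, the last two terms of~\eqref{eq:avg} are $o((H_K/T)^\beta)$. This proves (b).

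For known $K$, replace the plan in line 6 by $w_i(u)=(1-\delta)/(\bar\theta_i\bar H_K)$ on $(g,T_{\rm s})$ for the beams of estimated ranks $2,\dots,K$, and by zero for the others. The proof of Theorem~\ref{th:rcs} applies unchanged until its last step. When $t_{\rm c}\ge NL$, the estimated ranks are exact because $2\varepsilon<\Delta_{\min}$. For $j\le K$ we obtain
\[
e_j(s)\le2\alpha+\exp\big(-(\min\{s,T/3\}-g')_+/H'\big),\qquad
g'=\frac{4\ln(1/\alpha)}{\delta\theta_2^\varepsilon}=o(H_K),\qquad H'=\frac{H_K^\varepsilon}{1-\delta}\sim H_K.
\]
With $\xi$ a unit exponential variable, integration gives
\[
\Pe(j)\le T^{-\beta}\,\E(g'+H'\xi)^\beta+e^{-(T/3-g')/H'}+2\alpha=(1+o(1))\,\Gamma(p)(H_K/T)^\beta.
\]

\emph{Good beams.} Fix any algorithm and let $\omega=1/\ln T$. Call $j\ge2$ \emph{good} if $\pi_j\le\omega$. By~\eqref{eq:budget}, the sum of $1/\theta_j$ over the beams $j\ge 2$ that are not good is at most $h\ln T=o(H_{K_0})$. For a good beam, Lemma~\ref{lem:converse} gives
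\begin{equation}\label{eq:good}
e_j(s)\ge\max\big\{1-\psi(\omega)-\theta_jn_j(s),\ c\,e^{-\kappa'\theta_jn_j(s)}\big\},
\end{equation}
where $c=e^{-\psi(\omega)/(1-\omega)}\to1$ and $\kappa'=\kappa/(1-\omega)$.

\emph{Lower bound in (a).} Let $W\sim H_K$ be the sum of $1/\theta_j$ over the good $j\le K$. Average~\eqref{eq:good} over these beams with weights $1/(\theta_jW)$. By~\eqref{eq:budget} and Jensen's inequality, the average of $e_j(s)$ is at least both $(1-\psi(\omega)-(s+1)/W)_+$ and $c\,e^{-\kappa'(s+1)/W}$. Since $1\ll W\ll T$, their integrals over $[0,T]$ against $d(s^\beta)$ are $(1-o(1))W^\beta/p$ and $(1-o(1))\Gamma(p)(W/\kappa)^\beta$. The maximum of $\Pe(j)$ is at least its weighted average, which completes (a).

\emph{Proof of (c).} Place intervals $J_j$ of length $1/\theta_j$, one for each good beam, end to end in order of rank starting from $0$. They cover $(0,x_1]$ with $x_1\sim H_N$. Let $x_0=H_{K_0}$. If $x\in J_j$ and $x>x_0$, then
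\begin{equation}\label{eq:interval}
x\le H_j\le x+h+h\ln T=(1+o(1))x,\qquad\text{and so }j>K_0.
\end{equation}
Put $\lambda=\kappa'/(1-\kappa'/(px_0))\sim\kappa$, and define $b(x,s)=\kappa'\theta_jn_j(s/\lambda)$ for $x\in J_j$ and $px_0\le s\le px_1$. Note that $s/\lambda\le T$. By~\eqref{eq:budget},
\[
\int_{x_0}^{x_1}b(x,s)\,dx\le\kappa'(s/\lambda+1)\le s.
\]
Take the point $x$ supplied by Lemma~\ref{lem:hardy}, and let $j$ be the beam with $x\in J_j$. Since $\ln(x_1/x_0)\to\infty$, \eqref{eq:good} gives
\[
T^\beta\Pe(j)\ge c\lambda^{-\beta}\int_{px_0}^{px_1}e^{-b(x,s)}\,d(s^\beta)\ge(1-o(1))\,p^p\kappa^{-\beta}x^\beta.
\]
Together with~\eqref{eq:interval}, this proves (c).
\end{IEEEproof}

Dividing (b) and (c) by the bounds in (a) answers ${\rm P}_2$.

\begin{corollary}\label{cor:price}
Under~\eqref{eq:regime} with weak measurements,
\[
\Pe^*(K)\sim\Gamma(\beta+1)\Big(\frac{H_K}T\Big)^\beta,\qquad \Pi\to\frac{(\beta+1)^{\beta+1}}{\Gamma(\beta+1)},
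\]
and \texttt{RCS} attains this price. In particular, $\Pi\to4$ for a uniform change time. Without weak measurements, $\Pi\le(\beta+1)^{\beta+2}+o(1)$, and for a uniform change time $4/\kappa-o(1)\le\Pi\le\min\{4\kappa,8\}+o(1)$.
\end{corollary}

\subsection{Probing Without the Deadline}
\begin{theorem}\label{th:anytime}
Assume~\eqref{eq:regime}. Suppose that one probing rule is used for all deadlines $T'\in\{T+1,\dots,2T\}$, while the selection rule may depend on $T'$. Then for some such $T'$ and some $j>K_0$, the error at deadline $T'$ satisfies
\[
\Pe(j)\ge\frac{1-o(1)}p\Big(\frac M2\Big)^\beta\Big(\frac{H_j}{T'}\Big)^\beta.
\]
\end{theorem}
\begin{IEEEproof}
Let $v_jT$ be the expected number of probes of beam $j$ in the first $2T$ slots when no change occurs, so that $\sum_jv_j\le2$. A slot lies among the last $\lceil s\rceil$ slots of at most $\lceil s\rceil$ deadlines. For $s\le T$, the average of $n_j(s)$ over the deadlines is therefore at most $v_j(s+1)$.

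Now call $j$ good if the average of $\pi_j$ over the deadlines is at most $\omega$. The interval construction above still applies, and~\eqref{eq:interval} gives
\[
\sum_{\text{good }j>K_0}\frac1{\theta_jH_j}\ge(1-o(1))\int_{x_0}^{x_1}\frac{dx}x=(1-o(1))M.
\]
Hence some good $j>K_0$ has $\theta_jv_j\le(2+o(1))/(MH_j)$. By~\eqref{eq:lin} and the concavity of $\psi$, the average of $T'^\beta\Pe(j)$ over the deadlines is at least
\[
\int_0^T\Big(1-\psi(\omega)-\frac{(2+o(1))(s+1)}{MH_j}\Big)_+d(s^\beta)=\frac{1-o(1)}p\Big(\frac{MH_j}2\Big)^\beta.
\]
Here we used $MH_j\le H_N\ln N=o(T)$. Some deadline attains at least this average.
\end{IEEEproof}

\section{Discussion}\label{sec:disc}
\subsection{Comparison with Other Bounds}
Take a uniform change time. With $\delta=1/2$ and $\alpha=T^{-2}$, Theorem~\ref{th:rcs} gives an error of $O((H_j+h\ln T)/T)$ on every fixed instance as $T\to\infty$, while the errors of \texttt{SH} and \texttt{K-SHES} do not vanish.

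The delay bound for round-robin scanning in~\cite[Proposition~2]{chaudhuri} has a term that sums over all unaffected streams. The leading term of our bound sums only over the beams ranked at or above the one that changes. By Theorems~\ref{th:main}(a) and~\ref{th:anytime}, any probing rule that ignores the deadline, including round-robin scanning, loses a factor of order at least $\ln(H_N/H_{K_0})$ against the benchmark.

\subsection{System Design Insights}
\begin{itemize}
\item For a uniform change time, beam $j$ should stay in the scan until about $2H_j$ slots remain. No estimate of $K$ is needed.
\item Knowledge of $K$ reduces the error by a larger factor when late changes are rare. For weak measurements the price is about $2.07$ at $\beta=1/2$, is $4$ at $\beta=1$, and is $13.5$ at $\beta=2$.
\end{itemize}

\section{Conclusion}\label{sec:conc}
With many beams, weak measurements and a uniform change time, not knowing $K$ multiplies the optimal beam selection error by exactly four, and \texttt{RCS} attains this factor. For stronger measurements we have proved a bound of eight, and we do not know whether four still suffices. Sharp constants for small ranks, for several changes and for concurrent multi-beam probing also remain open.

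\appendices
\section{Proof of Lemma~\ref{lem:visit}}\label{app:visit}
Let $\rho=\E_Pe^{Z/2}=\E_Qe^{-Z/2}<1$. We use the Sparre Andersen identity~\cite[Sec.~XII.7]{feller}: for any random walk with i.i.d.\ steps,
\begin{equation}\label{eq:sa}
\sum_{n\ge0}z^n\Pr(\tau>n)=\exp\Big(\sum_{n\ge1}\frac{z^n}n\Pr(S_n>0)\Big),\qquad 0\le z<1.
\end{equation}
Both sides are power series with nonnegative coefficients, so the identity holds in $[0,\infty]$ for all $z\ge0$.

\emph{(a)} Take $z=1$ under $P$. Under $Q$, multiply by $1-z$ and let $z\uparrow1$. The ratio of the two results is Lorden's series
\[
\theta=\exp\Big(-\sum_{n\ge1}\frac{c_n}n\Big),\qquad c_n=P(S_n>0)+Q(S_n\le0)=\int\min\{dP^n,dQ^n\}\le\rho^n.
\]
Each $c_n$ is continuous in $(\mu,\nu)$, and the series converges locally uniformly. This gives positivity and continuity. Moreover, $c_n$ is the least sum of the two error probabilities of a test based on $n$ rewards, and it is attained by thresholding $\sum y^2$. Lowering $\mu$ or raising $\nu$ cannot increase the errors of that same test, so it cannot increase $c_n$.

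\emph{(b)} Under $Q$, let $U=\sup_{n\ge0}e^{-S_n}$ and $V=\sup_{n\ge1}e^{-S_n}$. Expectations of functions of $U$ and $V$ refer to these laws. Then $U=\max\{1,V\}$ and $V=e^{-Z}U'$, where $U'$ is a copy of $U$ independent of the first step $Z$. Since $e^{-S_n}$ is a $Q$-martingale, $Q(U>u)\le1/u$.

Define $\Phi(x)=\E(x-U)_+$. This function is convex and nonnegative, and it vanishes on $[0,1]$. For $x\ge1$,
\[
\Phi(x)=x-1-\int_1^xQ(U>u)\,du\ge x-1-\ln x.
\]
A change of measure gives $\E_P\Phi(xe^Z)=\E_Q[e^{-Z}\Phi(xe^Z)]=\E(x-V)_+$. Therefore
\[
\E_P\Phi(xe^Z)-\Phi(x)=\E(\min\{x,1\}-V)_+\le\theta':=\E(1-V)_+,
\]
with equality for $x\ge1$. As $e^{S_k}\ge1$ for $k<\tau$, summing this equality gives
\[
\theta'\,\E_P\min\{\tau,n\}=\E_P\Phi\big(e^{S_{\min\{\tau,n\}}}\big)=\E_Q\big[e^{-S_n}\Phi(e^{S_n});\ \tau>n\big].
\]
Under $Q$ we have $S_n\to\infty$, and $\Phi(x)/x$ is at most $1$ and tends to $1$. Letting $n\to\infty$ yields $\theta'm=1-q$. Hence $\theta'=\theta$.

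\emph{(c)} We have $(1-V)_+\le2(1-\sqrt V)_+=2(\sqrt U-\sqrt V)$ and $\E\sqrt V=\rho\,\E\sqrt U$. The tail bound on $U$ gives $\E\sqrt U\le2$. Thus $\theta\le4(1-\rho)$, and so $\zeta\le\delta(1-\rho)$. For $z=e^\zeta$ we have $1/z\ge1-\zeta>\rho$. By~\eqref{eq:sa} and $P(S_n>0)\le\rho^n$,
\[
\frac{\E_Pz^\tau-1}{z-1}=m\exp\Big(\sum_{n\ge1}\frac{z^n-1}nP(S_n>0)\Big)\le m\,\frac{1-\rho}{1-z\rho}.
\]
It follows that
\[
\E_Pz^\tau-1\le m\,\frac{(1-e^{-\zeta})(1-\rho)}{e^{-\zeta}-\rho}\le\frac{m\zeta(1-\rho)}{1-\rho-\zeta}\le\frac{m\zeta}{1-\delta}.
\]

\emph{(d)} All probabilities in this part refer to $P$. Wald's identity gives $\E Y=mD$, so $D/\theta=\E Y/\E(1-e^{-Y})\ge1$.

By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave~\cite{prekopa}, the increasing function $r\mapsto P(|y|<r)$ is log-concave. Composing it with the concave function $\sqrt{\gamma-x/a}$ shows that $F(x)=P(-Z>x)$ is log-concave. Hence $F(x+u)F(0)\le F(x)F(u)$ for $x,u\ge0$, and
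\[
\int_x^\infty F\le CF(x)\quad(x\ge0),\qquad C=\frac{\E(-Z)_+}{F(0)}.
\]
The survival function $G(x)=P(Y>x)=\sum_{n\ge0}\E[F(S_n+x);\ \tau>n]$ inherits this inequality. Consequently,
\[
\E Y-\E(1-e^{-Y})=\int_0^\infty e^{-x}\int_x^\infty G(u)\,du\,dx\le C\int_0^\infty e^{-x}G(x)\,dx=C\,\E(1-e^{-Y}),
\]
that is, $D/\theta\le1+C$.

By Pinsker's inequality, $\E(-Z)_+=D+\E Z_+\le D+\E(e^Z-1)_+\le D+\sqrt D$. Let $v=2\sigma^2\mu$. Since $D>0$, we have $\gamma>\E y^2=\mu^2+v$, and so $F(0)\ge P(\mu-\sqrt v\le y\le\mu)>1/3$. Thus $C\le3D+3\sqrt D$.

\section{Proof of Lemma~\ref{lem:converse}}\label{app:converse}
Take $\mu^+=\mu_1+\eta$. Let $x$ be the resulting probability that $\out=j$, so that $e_j(s)\ge1-x$. Let $\Lambda_t$ be the likelihood ratio of this environment to $\PP_0$ after slot $t$. It starts at $1$ and is multiplied by $e^Z$ exactly when beam $j$ is probed in a slot $t>T-s$. Lemma~\ref{lem:visit}(b) therefore gives $\E_0\Phi(\Lambda_T)\le\theta_jn_j(s)$.

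If $x\le\pi_j$, then~\eqref{eq:lin} follows from $\pi_j\le\psi(\pi_j)$. Otherwise $\pi_j>0$ by absolute continuity, and Jensen's inequality on the event $\{\out=j\}$ gives
\[
\theta_jn_j(s)\ge\pi_j\Phi(x/\pi_j)\ge x-\pi_j-\pi_j\ln(x/\pi_j)\ge x-\psi(\pi_j).
\]
This proves~\eqref{eq:lin}.

For~\eqref{eq:exp} we use the standard chain rule and data processing argument, as in~\cite{kaufmann}:
\[
D_jn_j(s)=-\E_0\ln\Lambda_T\ge\pi_j\ln\frac{\pi_j}x+(1-\pi_j)\ln\frac{1-\pi_j}{1-x}\ge(1-\pi_j)\ln\frac1{1-x}-\psi(\pi_j).
\]
The last step holds because the binary entropy of $\pi_j$ is at most $\psi(\pi_j)$.

\section{Proof of Lemma~\ref{lem:hardy}}\label{app:hardy}
Fix $y\in[x_0,x_1]$ and let $b^*(x)=p\,[\ln(y/x)]_+$. For every number $b\ge0$,
\[
x^{-p}e^{-b}\ge x^{-p}e^{-b^*(x)}+y^{-p}\,(b^*(x)-b).
\]
For $x\le y$ this is the tangent line inequality at $b^*(x)$. For $x>y$ it follows from $e^{-b}\ge1-b$ and $x^{-p}\le y^{-p}$.

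Substitute $b=b(x,py)$ and integrate over $x\in[x_0,x_1]$. We have $\int b\,dx\le py$ and $\int b^*\,dx=p\,(y-x_0-x_0\ln(y/x_0))$. Hence
\[
\int_{x_0}^{x_1}x^{-p}e^{-b(x,py)}\,dx\ge\frac p\beta\,y^{-\beta}-\frac{x_1^{-\beta}}\beta-x_0\,y^{-p}\Big(1+p+p\ln\frac y{x_0}\Big).
\]
Now integrate over $y\in[x_0,x_1]$ against $d(s^\beta)=p^\beta\beta y^{\beta-1}dy$, where $s=py$. Extending the integral of the last term to infinity gives
\[
\int_{x_0}^{x_1}\Big(x^{-\beta}\int_{px_0}^{px_1}e^{-b(x,s)}\,d(s^\beta)\Big)\frac{dx}x\ \ge\ p^p\ln\frac{x_1}{x_0}-\frac{p^\beta}\beta-p^\beta\beta(1+2p).
\]
The measure $dx/x$ has total mass $\ln(x_1/x_0)$, and some $x$ attains at least the average.

\end{document}
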